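\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\newcommand{\mW}{\mathcal{W}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\hy}{\hat{y}}
\newcommand{\eps}{\varepsilon}

\title{Online Matrix Prediction: Optimal Regret for Curved Losses\\ and Near-Optimal Regret on Every Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online matrix prediction, a learner predicts adversarially chosen entries of an $m\times n$ matrix and competes with the best matrix in a given class. For $(\beta,\tau)$-decomposable classes, Hazan, Kale and Shalev-Shwartz gave an efficient algorithm with regret $O(\sqrt{\beta\tau T\log(m+n)})$, and Moridomi, Hatano and Takimoto removed the logarithm. The latter bound is tight for linear losses on the worst sequence of entries. We give an efficient algorithm that improves on it in two ways. First, its regret is minimax optimal up to a constant for all dimensions, horizons and moduli of strong convexity of the losses. For collaborative filtering with trace norm $\tau$ and the square loss, this replaces $\sqrt{\tau\sqrt n\,T}$ by $(\tau^2nT)^{1/3}$. Second, on every sequence of entries, its regret is within a factor $O(\log(16\beta(m+n)/\tau))$ of what can be forced on a learner who knows the sequence in advance. This factor is a constant for max-norm balls and for online max-cut. We also give an efficient algorithm for online max-cut under the square loss whose regret is $O(n)$ for every horizon, which is optimal.
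\end{abstract}

\section{Introduction}

We study the following game. In round $t$ an adversary names an entry $e_t$ of an $m\times n$ matrix, such as a user and a movie. The learner answers with a number $\hy_t\in[-1,1]$, and is then charged according to a convex loss function $\ell_t$. Its performance against a class $\mW\subseteq[-1,1]^{m\times n}$ is measured by
\[
\text{Regret}\ :=\ \sum_{t=1}^T\ell_t(\hy_t)-\inf_{W\in\mW}\sum_{t=1}^T\ell_t(W(e_t)).
\]
Throughout, $m\le n$ and $p=m+n$.

\citet{HKS} showed that cuts, permutations and matrices of small trace norm share a property that they named $(\beta,\tau)$-decomposability. Their main theorem gives an efficient algorithm with regret $O(\sqrt{\beta\tau T\log p})$ for every class with this property and all $1$-Lipschitz losses. \citet{Chr} removed the logarithm for cuts by means of the log-determinant regularizer. \citet{MHT} extended this to all decomposable classes, and their $O(\sqrt{\beta\tau T})$ is the best general bound that we know of.

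The matching lower bounds use linear losses, and they spread the queries evenly over a chosen set of entries. In practice the loss is often the square loss, and some users and movies appear far more often than others. One may therefore ask for the optimal regret as a function of the curvature of the losses and of the sequence of entries. We answer the first question up to a constant factor, and the second up to a factor $O(\log(16\beta p/\tau))$, with one efficient algorithm. Both answers say that the decomposable matrices are about as hard to learn as the hardest axis-parallel box that they contain.

For the three problems considered by \citet{HKS} we obtain the following.
\begin{enumerate}
\item \textbf{Online max-cut.} Let $d_v$ be the number of queries that involve vertex $v$. Our regret is $O(\sum_v\sqrt{d_v})$, which is optimal on every sequence of queries. The bound $O(\sqrt{nT})$ of \citet{Chr} is the case of equal degrees. For the square loss, a variant of our regularizer gives regret $O(n)$. This is the order achieved by exponential weights over all $2^n$ cuts.

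\item \textbf{Online collaborative filtering.} For matrices with bounded entries and trace norm at most $\tau$, we determine the minimax regret under the square loss. In the typical case $m=n=\tau$, it is $\Theta(nT^{1/3})$ for $n^{3/2}\le T\le n^3$. The algorithm of \citet{MHT} guarantees $O(n^{3/4}\sqrt T)$, and learning each entry separately guarantees $O(n^2\log(1+T/n^2))$. At $T=n^{5/2}$ both of these bounds are at least $n^2$, while ours is $n^{11/6}$.

The exponent $1/3$ is familiar from nonparametric online regression, where \citet{RS} derive rates non-constructively from sequential entropy. The fast rates of statistical matrix completion \citep{KLT,Klopp} concern low-rank matrices with randomly sampled entries. We make neither assumption.

\item \textbf{Online gambling.} If team $v$ plays $d_v$ games, our regret is $O(\log n\sum_v\sqrt{d_v})$. This refines the $O(\log n\sqrt{nT})$ of \citet{MHT}, and it is within $O(\log n)$ of optimal on every schedule.
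\end{enumerate}

Optimality on individual sequences was studied for general norms by \citet{ZigZag}. Their theory covers the trace norm up to logarithmic factors, but does not supply an efficient algorithm for it. \citet{Burk} later obtained regret $\tilde O(\tau\sqrt{d_{\max}})$ efficiently, where $d_{\max}$ is the largest number of queries in a row or column. Before that, \citet{CBS} obtained $O(\tau\sqrt n)$ when no entry is queried twice. None of these bounds benefits from curvature. Section~\ref{sec:cf} shows that ours can be polynomially smaller even for linear losses.

Our algorithm assigns each round either to a matrix learner or to a scalar learner attached to the queried entry. Each learner has a price for the round, and the cheaper one predicts. The total payment controls the regret. From the same payments we then build a box inside the class, on which any learner must suffer comparable regret. This pairing of an algorithm with a certificate follows the online primal--dual method \citep{BN}, and the comparison with a hardest box comes from \citet{DLM}.

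\section{Problem statements and main results}\label{sec:main}

We index the rows and columns together by $[p]$ and call them \emph{vertices}. The rows form one \emph{side} and the columns the other. An entry is a pair $e=\{u,v\}$ of vertices on opposite sides. For a symmetric $p\times p$ matrix $X$ we write $X(e)=X(u,v)$.

\begin{Def}[\citealp{HKS}]
A matrix $W$ is $(\beta,\tau)$-decomposable if $\left[\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right]=P-N$ for some $P,N\succeq0$ whose diagonal entries are at most $\beta$ and whose traces sum to at most $\tau$. We denote by $\mW_{\beta,\tau}$ the set of all such matrices in $[-1,1]^{m\times n}$.
\end{Def}

Equivalently, $\mW_{\beta,\tau}$ consists of the upper right $m\times n$ blocks of the matrices in
\[
\K=\{X\succeq0:\ X(v,v)\le2\beta\ \text{for all }v,\quad \Tr(X)\le\tau,\quad |X(e)|\le1\ \text{for all entries }e\}.
\]
Indeed, let $J=\mathrm{diag}(I_m,-I_n)$. Take $X=P+JNJ$ in one direction, and $P=X/2$, $N=JXJ/2$ in the other.\footnote{For symmetric $W$, \citet{HKS} decompose $W=P-N$ directly. The matrix $\left[\begin{smallmatrix}P+N&W\\W&P+N\end{smallmatrix}\right]\succeq0$ then shows that $W\in\mW_{\beta,2\tau}$, so this case is covered as well.} We assume
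\[
1\le\beta\le\tau\le2\beta p .
\]
The last two inequalities can be arranged without changing $\K$.

\begin{center}
\fbox{\begin{minipage}{0.86\linewidth}
\centerline{\textbf{Online Matrix Prediction with curvature $\alpha$}}
\smallskip
\textbf{given:} $\beta$, $\tau$, a number $\alpha\in[0,\frac12]$, and a class $\mW\subseteq\mW_{\beta,\tau}$\\
\textbf{in round} $t=1,\dots,T$:\\
\hspace*{1.5em}the adversary names an entry $e_t$\\
\hspace*{1.5em}the learner predicts $\hy_t\in[-1,1]$\\
\hspace*{1.5em}the adversary reveals a $1$-Lipschitz, $\alpha$-strongly convex $\ell_t:[-1,1]\to\mathbb R$\\
\hspace*{1.5em}the learner is charged $\ell_t(\hy_t)$
\end{minipage}}
\end{center}

Here $\alpha$-strong convexity means that $\ell_t(y)-\alpha y^2/2$ is convex. The case $\alpha=0$ allows all the convex losses of \citet{HKS}. The square loss $\frac14(\hy-y)^2$ with $y\in[-1,1]$ has $\alpha=\frac12$. Other Lipschitz constants are handled by rescaling. The adversary may react to all predictions made so far, including the current one. As in the algorithm of \citet{HKS}, the predictions need not come from a member of $\mW$.

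Put
\[
\psi(x)=\frac1\alpha\ln(1+\alpha x),\qquad\text{with }\psi(x)=x\text{ when }\alpha=0.
\]
The regret of learning one number in $[-w,w]$ over $N$ rounds is of order $\psi(w\sqrt N)$. By concavity, $\psi(x)\le x$, $\psi(sx)\ge s\psi(x)$ for $s\in[0,1]$, and $\psi(x)\ge x\ln2$ when $\alpha x\le1$.

\begin{Def}[Boxes]
A matrix $w\in[0,1]^{m\times n}$ is a \emph{box} if there are a side $V$ and weights $a_v\in[0,2\beta]$, $v\in[p]$, with $\sum_va_v\le\tau$ and
\begin{equation}\label{eq:box}
\sum_{u\notin V}\frac{w_{uv}^2}{a_u}\ \le\ a_v\qquad\text{for all }v\in V,
\end{equation}
where $0/0=0$. If the sequence $e_1,\dots,e_T$ contains the entry $e$ exactly $T_e$ times, its \emph{box complexity} is
\[
\mB=\max_{w\text{ a box}}\ \sum_e\psi\big(w_e\sqrt{T_e}\big).
\]
\end{Def}

For each of the two sides, this maximum is a convex program. If $w$ is a box, then every $W$ with $|W(e)|\le w_e$ for all $e$ lies in $\mW_{\beta,\tau}$. To see this, choose orthogonal vectors $\xi_u$ of squared length $a_u$ for $u\notin V$, and put $\xi_v=\sum_{u\notin V}W(u,v)\xi_u/a_u$ for $v\in V$. Their Gram matrix is in $\K$ and has $W$ as its block.

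Condition \eqref{eq:box} is preserved when $w$ and $a$ are multiplied by the same number. Also, the value $\frac12$ on a single entry is a box, with weight $\frac12$ on both of its vertices. Hence $\mB\ge\frac12\ln2$ always.

To describe the worst sequence, define
\[
M=mn,\qquad \Lambda=\min\big\{\tau\sqrt n,\ \sqrt{\beta\tau M},\ M\big\},\qquad q=\frac{(\alpha^2\Lambda^2T)^{1/3}}{M},
\]
\begin{equation}\label{eq:R}
R=\min\Big\{T,\ \ \sqrt{\beta\tau T},\ \ \sqrt{\Lambda T},\ \ \frac M\alpha\ln(1+q)\Big\}.
\end{equation}
The last term is omitted when $\alpha=0$. It is at most $(\Lambda^2T/\alpha)^{1/3}$, and it has this order when $q\le1$. All constants in the paper are absolute, and we have not tried to optimize them.

\begin{Thm}\label{thm:main}
Let $L=\log_2(16\beta p/\tau)$ and $\delta\in(0,1)$. There is an algorithm for Online Matrix Prediction with curvature $\alpha$, running in time polynomial in $p$, $T$, $\log\tau$ and $\log(1/\delta)$, such that with probability at least $1-\delta$,
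\[
\mathrm{Regret}\ =\ O\big(\min\{R,\ L\,\mB\}\big).
\]
The bound $O(L\,\mB)$ alone is attained by a deterministic algorithm that does not know $T$.
\end{Thm}

Since $R\le\sqrt{\beta\tau T}$, this contains the bounds of \citet{HKS} and \citet{MHT}, up to a constant. Both $\mB$ and $R$ are also lower bounds.

\begin{Thm}\label{thm:lower}
Let $\mW=\mW_{\beta,\tau}$.
\begin{enumerate}
\item[(i)] For every sequence of entries there is a distribution of losses under which every algorithm has expected regret at least $\mB/140$. This holds even if the algorithm knows the sequence in advance and has unlimited time.
\item[(ii)] Some sequence of $T$ entries has $\mB\ge R/9$.
\end{enumerate}
Consequently the minimax regret is $\Theta(R)$.
\end{Thm}

For $\tau=2\beta p$, the class $\mW_{\beta,\tau}$ consists of the matrices with entries in $[-1,1]$ and max-norm at most $2\beta$. In this case $L=3$, so the algorithm is optimal up to a constant on every sequence.

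\subsection{Online max-cut}

The queries are pairs of distinct elements of $[n]$, and the class consists of the matrices $-xx^\top$ with $x\in\{-1,1\}^n$. The usual loss is $\frac12|\hy-y|$ with $y\in\{-1,1\}$. Let $d_v$ be the number of queries that contain $v$.

\begin{Cor}\label{cor:cut}
For online max-cut with this loss, an efficient algorithm has regret $O(\sum_v\sqrt{d_v})$. On every sequence of queries, every algorithm can be forced to have expected regret at least $\frac18\sum_v\sqrt{d_v}$.
\end{Cor}

Under curved losses, cuts are easier than general decomposable matrices, because their entries are endpoints of $[-1,1]$.

\begin{Thm}\label{thm:cut}
Let $n\ge2$ and $\alpha\in(0,\frac12]$. For $1$-Lipschitz, $\alpha$-strongly convex losses, an efficient deterministic algorithm has regret at most $192n/\alpha+1$ against cuts. The minimax regret is $\Theta(\min\{T,\sqrt{nT},n/\alpha\})$.
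\end{Thm}

\subsection{Collaborative filtering with bounded trace norm}\label{sec:cf}

Here $\mW=\{W\in[-1,1]^{m\times n}:\|W\|_\star\le\tau\}$, and we take $\sqrt n\le\tau\le m\sqrt n$. For larger $\tau$ the trace norm constraint is vacuous.

\begin{Cor}\label{cor:cf}
Under the square loss, the minimax regret against $\mW$ is
\[
\Theta\left(\min\left\{T,\ mn\ln\Big(1+\frac{(\tau^2nT)^{1/3}}{mn}\Big)\right\}\right),
\]
and an efficient algorithm attains it. For $\tau\sqrt n\le T\le m^3n^2/\tau^2$ it is $\Theta((\tau^2nT)^{1/3})$.
\end{Cor}

By online-to-batch conversion, $O(\tau\sqrt n/\eps^{3/2})$ examples from any distribution suffice for expected excess square loss $\eps$. For the absolute loss, $\Omega(\tau\sqrt n/\eps^2)$ are needed \citep{HKS}.

The bound for individual sequences has the following simple consequence.

\begin{Cor}\label{cor:cfseq}
For a set $E$ of entries, let $d(E)$ be the largest number of queries in a row or column, not counting queries to $E$. For every $\alpha\in[0,\frac12]$, an efficient algorithm has regret
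\[
O(\log p)\cdot\min_E\Big\{\tau\sqrt{d(E)}+\sum_{e\in E}\psi(\sqrt{T_e})\Big\}.
\]
\end{Cor}

For example, let $m=n=\tau$ and $\alpha=0$. Suppose that every entry is queried once, and one entry is queried $n^2$ more times. Our bound is $O(n^{3/2}\log n)$. The bound of \citet{MHT} is of order $n^{7/4}$, and that of \citet{Burk} is at least $n^2$.

\subsection{Online gambling}

The queries are pairs of distinct teams in $[n]$. A ranking of the teams predicts $1$ if the first team of the pair is ranked higher, and $0$ otherwise. The loss is $|\hy-y|$ with $y\in\{0,1\}$. Let $d_v$ be the number of games played by team $v$.

\begin{Cor}\label{cor:gamble}
An efficient algorithm has regret $O(\log n\sum_v\sqrt{d_v})$ against rankings. On every schedule, every algorithm can be forced to have expected regret at least $\frac18\sum_v\sqrt{d_v}$.
\end{Cor}

\section{The Algorithm for Online Matrix Prediction}

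We first construct a regularizer that allows a separate learning rate at each vertex. We then give the algorithm, bound its regret by its payments, and bound the payments by $\mB$. The worst-case bound and the proof of Theorem~\ref{thm:main} come last.

\subsection{A multiscale log-determinant regularizer}

For a differentiable concave function $f$, write
\[
\Delta_f(Z',Z)=f(Z)+\langle\nabla f(Z),Z'-Z\rangle-f(Z')\ \ge\ 0 .
\]
Suppose that $F$ is affine and that $Z$ maximizes $f+F$ over a convex set. Then every $Z'$ in that set satisfies
\begin{equation}\label{eq:opt}
(f+F)(Z')\ \le\ (f+F)(Z)-\Delta_f(Z',Z).
\end{equation}

For $\kappa>0$ and $Z\succeq0$ let $f_\kappa(Z)=\kappa\ln\det(I+Z/\kappa)$. This function is concave, and $0\le f_\kappa(Z)\le\Tr(Z)$. The next lemma is a local version of the strong concavity used by \citet{Chr} and \citet{MHT}.

\begin{Lem}\label{lem:one}
Let $Z,Z'\succeq0$, let $\xi_1,\xi_2$ be unit vectors, and let $\rho_i\ge\max\{\kappa,\ \xi_i^\top Z\xi_i,\ \xi_i^\top Z'\xi_i\}$ for $i=1,2$. Then
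\[
\big(\xi_1^\top(Z'-Z)\xi_2\big)^2\ \le\ \frac{16\rho_1\rho_2}{\kappa}\,\Delta_{f_\kappa}(Z',Z).
\]
\end{Lem}
\begin{proof}
Put $P=\kappa I+Z$. Let $\nu_j>-1$ be the eigenvalues of $P^{-1/2}(Z'-Z)P^{-1/2}$, and let $\nu=\max_j|\nu_j|$. Then
\[
\Delta_{f_\kappa}(Z',Z)=\kappa\sum_j\big(\nu_j-\ln(1+\nu_j)\big)\ \ge\ \frac\kappa4\min\{\nu,1\}^2 .
\]
On the other hand, $|\xi_1^\top(Z'-Z)\xi_2|\le\nu\|P^{1/2}\xi_1\|\,\|P^{1/2}\xi_2\|\le2\nu\sqrt{\rho_1\rho_2}$. Applying Cauchy--Schwarz to $Z$ and $Z'$ separately bounds the same quantity by $2\sqrt{\rho_1\rho_2}$. Its square is therefore at most $4\min\{\nu,1\}^2\rho_1\rho_2$.
\end{proof}

The lemma is strongest when $\kappa$ is close to the smaller $\rho_i$. We will therefore sum over many values of $\kappa$.

Fix parameters $\mu>0$ and $0<c_0\le\beta\mu$. Each vertex $v$ will have an \emph{account} $c_v\ge c_0$. Define two nondecreasing functions
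\[
\lambda(c)=\max\{\mu,\ c/\beta\},\qquad a(c)=\min\{c/\mu,\ \beta\},\qquad\text{so that}\quad a(c)\lambda(c)=c.
\]
We abbreviate $\lambda_v=\lambda(c_v)$ and $a_v=a(c_v)$. The number $\lambda_v$ is an inverse learning rate, in the spirit of diagonal AdaGrad \citep{DHS}. The number $a_v$ will become the weight of $v$ in a box. The \emph{scales} are the numbers $\kappa=2^sc_0$ for $s=0,1,2,\dots$, and the regularizer is
\[
H_c(X)=\sum_\kappa f_\kappa\big(D_\kappa^{1/2}XD_\kappa^{1/2}\big),\qquad
D_\kappa=\mathrm{diag}\Big(\max\Big\{\lambda_v-\frac{\kappa}{4\beta},\,0\Big\}\Big)_{v\in[p]}.
\]
Only finitely many terms are nonzero. The function $H_c$ is concave and nonnegative on $\K$.

\begin{Lem}[Growth]\label{lem:growth}
Let $X\in\K$. If all accounts equal $c_0$, then $H_c(X)\le\tau\mu\log_2(8\beta\mu/c_0)$. Raising one account by $x$ raises $H_c(X)$ by at most $10x$.
\end{Lem}
\begin{proof}
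If all accounts equal $c_0$, then all $\lambda_v$ equal $\mu$, and only the scales below $4\beta\mu$ contribute. There are at most $\log_2(8\beta\mu/c_0)$ of them, and each contributes at most $\mu\Tr(X)\le\mu\tau$.

For the second claim, write $X$ as the Gram matrix of vectors $\xi_u$. The term of scale $\kappa$ equals $\kappa\ln\det A$, where $A=I+\kappa^{-1}\sum_uD_\kappa(u,u)\xi_u\xi_u^\top$. Its derivative with respect to $d=D_\kappa(v,v)$ is
\[
\xi_v^\top A^{-1}\xi_v\ \le\ \xi_v^\top\Big(I+\frac d\kappa\xi_v\xi_v^\top\Big)^{-1}\xi_v\ =\ \frac{X(v,v)}{1+dX(v,v)/\kappa}\ \le\ \min\{2\beta,\ \kappa/d\}.
\]
The scales $\kappa\le2\beta\lambda_v$ have $d\ge\lambda_v/2$ and sum to at most $4\beta\lambda_v$. Together they contribute at most $8\beta$ to $\partial H_c/\partial\lambda_v$. At most one scale lies in $(2\beta\lambda_v,4\beta\lambda_v]$, and it contributes at most $2\beta$. Larger scales contribute nothing. Thus $H_c(X)$ is a continuous, piecewise smooth function of $\lambda_v$ with derivative at most $10\beta$. Finally, $\lambda_v$ grows by at most $x/\beta$.
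\end{proof}

\begin{Lem}[Stability]\label{lem:stab}
Let $X,X'\in\K$ and $\Delta=\Delta_{H_c}(X',X)$. If $\lambda_u\lambda_v\ge1$, then
\[
|X'(u,v)-X(u,v)|\ \le\ 128\Delta+\frac{X'(u,u)}{\lambda_v}+\frac{X'(v,v)}{\lambda_u}+\frac{c_0}{\lambda_u\lambda_v}.
\]
\end{Lem}
\begin{proof}
For every vertex $i$ put $\rho_i=\max\{\lambda_iX(i,i),\,\lambda_iX'(i,i),\,c_0\}$, so that $c_0\le\rho_i\le2\beta\lambda_i$. We claim that for all $i,j$, equal or not,
\begin{equation}\label{eq:key}
\lambda_i\lambda_j\big(X'(i,j)-X(i,j)\big)^2\ \le\ 128\,\Delta\max\{\rho_i,\rho_j\}.
\end{equation}
Assume $\rho_j\le\rho_i$, and choose the scale $\kappa\in(\rho_j/2,\rho_j]$. Since $\kappa\le2\beta\min\{\lambda_i,\lambda_j\}$, we have $D_\kappa(i,i)\in[\lambda_i/2,\lambda_i]$, and likewise for $j$. Apply Lemma~\ref{lem:one} to $D_\kappa^{1/2}XD_\kappa^{1/2}$ and $D_\kappa^{1/2}X'D_\kappa^{1/2}$, with the $i$th and $j$th coordinate vectors. The divergence at this scale is at most $\Delta$, so
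\[
\tfrac14\lambda_i\lambda_j\big(X'(i,j)-X(i,j)\big)^2\ \le\ 16\rho_i\rho_j\Delta/\kappa\ \le\ 32\rho_i\Delta .
\]
This proves \eqref{eq:key}.

The case $j=i$ of \eqref{eq:key} gives
\[
\rho_i\ \le\ \lambda_iX'(i,i)+c_0+\sqrt{128\Delta\rho_i}\ \le\ \lambda_iX'(i,i)+c_0+64\Delta+\rho_i/2 .
\]
Hence $\rho_i/2\le\lambda_iX'(i,i)+c_0+64\Delta$. Applying \eqref{eq:key} to $u,v$, we obtain
\[
|X'(u,v)-X(u,v)|\le64\Delta+\frac{\max\{\rho_u,\rho_v\}}{2\lambda_u\lambda_v}
\le64\Delta+\frac{\lambda_uX'(u,u)+\lambda_vX'(v,v)+c_0+64\Delta}{\lambda_u\lambda_v}.
\]
The lemma follows because $\lambda_u\lambda_v\ge1$.
\end{proof}

\subsection{An algorithm with prices}

Besides the accounts of the vertices, the algorithm keeps an account $b_e$ for each entry. The matrix learner keeps an affine function $F$ on $\K$. The scalar learner of $e$ keeps a quadratic function $Q_e$ on $[-1,1]$. It combines regularization with curvature in the manner of \citet{BHR}. It also collects the curvature of the rounds in which the matrix learner predicts $e$, which makes it cheaper to take over that entry later.

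\begin{algorithm}[ht]
\caption{Matrix prediction with prices}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\mu>0$ and $c_0\in(0,\beta\mu]$.
\STATE Set $c_v=c_0$ for all $v$, $b_e=0$ and $Q_e\equiv0$ for all $e$, and $F\equiv0$.
\FOR{$t=1,2,\dots$}
\STATE Receive $e=\{u,v\}$. Suppose that this is the $k$th query to $e$.
\STATE Let the \emph{payment} $x$ be the least positive number satisfying at least one of
\[
\text{(M)}\quad x\ge\frac{a(c_u+x)\,a(c_v+x)}{\min\{c_u,c_v\}+x},\qquad\qquad
\text{(S)}\quad x\ge\frac1{b_e+x+\alpha k}.
\]
\STATE Add $x$ to each of $c_u$, $c_v$ and $b_e$.
\IF{(M) was satisfied (a \emph{matrix round})}
\STATE Predict $\hy=X(e)$, where $X$ maximizes $128H_c+F$ over $\K$.
\STATE Obtain a subderivative $g\in[-1,1]$ of $\ell_t$ at $\hy$.
\STATE Add to $F$ the function $X'\mapsto g\,(\hy-X'(e))-X'(u,u)/\lambda_v-X'(v,v)/\lambda_u$.
\ELSE
\STATE Predict the maximizer $\hy$ of $Q_e(y)-b_ey^2/2$ over $[-1,1]$ (a \emph{scalar round}).
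\STATE Obtain a subderivative $g\in[-1,1]$ of $\ell_t$ at $\hy$.
\STATE Add to $Q_e$ the function $y\mapsto g\,(\hy-y)$.
\ENDIF
\STATE Add to $Q_e$ the function $y\mapsto-\frac\alpha2(\hy-y)^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The details are in Algorithm~\ref{alg}. Both (M) and (S) fail for small $x>0$, and (S) holds for $x=1$. By continuity the payment exists, lies in $(0,1]$, and satisfies the reverse of both inequalities. In terms of the accounts \emph{after} the payment, this means that in every round
\begin{equation}\label{eq:pay}
x\le\frac{a_ua_v}{\min\{c_u,c_v\}}=\max\Big\{\frac{a_u}{\lambda_v},\frac{a_v}{\lambda_u}\Big\}
\qquad\text{and}\qquad x\le\frac1{b_e+\alpha k}.
\end{equation}
The first inequality is an equality in matrix rounds, and the second is an equality in scalar rounds.

\begin{Thm}\label{thm:pay}
At any time, if $S$ is the sum of the payments made so far, Algorithm~\ref{alg} satisfies
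\[
\mathrm{Regret}\ \le\ 129\,\tau\mu\log_2(8\beta\mu/c_0)+2566\,S .
\]
\end{Thm}
\begin{proof}
Let $W$ be the block of $X^*\in\K$. Let $z_v$ be the sum of $1/\lambda_u$ over the matrix rounds with an entry of the form $\{u,v\}$, where $\lambda_u$ has its value in that round. Strong convexity gives $\ell_t(\hy)-\ell_t(y)\le g(\hy-y)-\frac\alpha2(\hy-y)^2$. Summing over the rounds,
\begin{equation}\label{eq:split}
\sum_t\big(\ell_t(\hy_t)-\ell_t(W(e_t))\big)\ \le\ \sum_eQ_e(W(e))+F(X^*)+\sum_vz_vX^*(v,v).
\end{equation}
We bound the three terms in turn.

\emph{First term.} Let $\Phi_e=\max_{|y|\le1}(Q_e(y)-b_ey^2/2)$, which starts at $0$. Neither a payment nor a matrix round can increase it. In a scalar round, the function being maximized is a quadratic with second derivative $-(b_e+\alpha(k-1))$. By \eqref{eq:opt}, the two updates of $Q_e$ raise $\Phi_e$ by at most
\begin{equation}\label{eq:scalar}
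\max_y\Big\{g(\hy-y)-\frac{b_e+\alpha k}{2}(\hy-y)^2\Big\}\ \le\ \frac1{2(b_e+\alpha k)},
\end{equation}
and the right side equals $x/2$. Hence $\Phi_e\le b_e/2$, and so $Q_e\le b_e$ on $[-1,1]$. The first term is at most $\sum_eb_e=S$.

\emph{Second term.} Let $\Phi=\max_\K(128H_c+F)$, so that $F(X^*)\le\Phi$. By Lemma~\ref{lem:growth}, $\Phi$ starts at no more than $128\tau\mu\log_2(8\beta\mu/c_0)$, and a payment $x$ raises it by at most $128\cdot20x$. In a matrix round we have
\[
a_u/\lambda_v\ \le\ x\ \le\ c_u\ =\ a_u\lambda_u .
\]
Therefore $\lambda_u\lambda_v\ge1$ and $c_0/(\lambda_u\lambda_v)\le a_u/\lambda_v\le x$. By Lemma~\ref{lem:stab}, the function added to $F$ is at most $128\Delta_{H_c}(X',X)+x$ at every $X'\in\K$. By \eqref{eq:opt}, adding it raises $\Phi$ by at most $x$. The second term is thus at most $128\tau\mu\log_2(8\beta\mu/c_0)+2561S$.

\emph{Third term.} A matrix round with entry $\{u,v\}$ raises $z_v$ by $1/\lambda_u\le x/a(c_v)\le\int_{c_v-x}^{c_v}dc/a(c)$. Consequently
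\[
z_v\ \le\ \int_{c_0}^{c_v}\max\Big\{\frac\mu c,\frac1\beta\Big\}\,dc\ \le\ \mu\ln\frac{\beta\mu}{c_0}+\frac{c_v-c_0}{\beta}.
\]
We have $\Tr(X^*)\le\tau$, $X^*(v,v)\le2\beta$ and $\sum_v(c_v-c_0)=2S$. So the third term is at most $\tau\mu\ln(\beta\mu/c_0)+4S$.
\end{proof}

\subsection{From payments to a box}

\begin{Lem}\label{lem:entry}
After $N$ queries to $e$, we have $b_e\le\sqrt{2N}$ and $b_e\le5\psi(\sqrt N)$.
\end{Lem}
\begin{proof}
By \eqref{eq:pay}, a query raises $b_e^2$ by at most $2b_ex\le2$. This proves the first bound, which implies the second when $\alpha\sqrt N\le1$. Otherwise let $k_0=\lceil\alpha^{-2}\rceil\le\min\{N,2\alpha^{-2}\}$. The $k$th payment is at most $1/(\alpha k)$, so
\[
b_e\le\sqrt{2k_0}+\frac1\alpha\ln\frac N{k_0}\le\frac{2+2\ln(\alpha\sqrt N)}\alpha\le\Big(\frac2{\ln2}+2\Big)\psi(\sqrt N).\qedhere
\]
\end{proof}

\begin{Lem}\label{lem:cert}
Stop Algorithm~\ref{alg} at any time. Let $S$ be the total payment, $T_e$ the numbers of queries, and $a_v=a(c_v)$ the final weights. There are a side $V$ and a matrix $w\in[0,1]^{m\times n}$ such that
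\[
\sum_{u\notin V}\frac{w_{uv}^2}{a_u}\le2a_v\quad\text{for all }v\in V,\qquad\qquad
\sum_e\psi\big(w_e\sqrt{T_e}\big)\ge\frac S{20}.
\]
\end{Lem}
\begin{proof}
Say that a round is \emph{owned} by the vertex of its entry that has the smaller account in that round, breaking ties arbitrarily. Let $S_v$ be the total payment in the rounds owned by $v$. Choose a side $V$ with $\sum_{v\in V}S_v\ge S/2$. We define $w_{uv}$ separately for each $v\in V$, taking it to be zero if $S_v=0$.

Fix $v\in V$ with $S_v>0$. Call a round owned by $v$ \emph{late} if the payments in the rounds owned by $v$, up to and including this one, total at least $S_v/2$. Let $r_u$ be the total payment in the late rounds with entry $\{u,v\}$. Then
\[
S_v/2\ \le\ \textstyle\sum_ur_u\ \le\ S_v .
\]
In a late round $c_v\ge S_v/2$. Since weights never decrease, \eqref{eq:pay} bounds the payment of such a round by $\pi_u:=2a_ua_v/S_v$. Define
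\[
w_{uv}=\min\{1,\sqrt{\pi_ur_u}\}.
\]
Then $\sum_uw_{uv}^2/a_u\le(2a_v/S_v)\sum_ur_u\le2a_v$, as required.

It remains to show that $\psi(w_{uv}\sqrt N)\ge r_u/5$, where $N=T_{\{u,v\}}$. Summing this over $u$ and $v\in V$ gives the lemma. If $w_{uv}=1$, the inequality follows from Lemma~\ref{lem:entry}, because $r_u\le b_{\{u,v\}}$. Otherwise we use
\[
r_u\ \le\ \sum_{k=1}^N\min\Big\{\pi_u,\frac1{\alpha k}\Big\}\ \le\ \int_0^N\frac{2\,ds}{1/\pi_u+\alpha s}\ =\ 2\psi(\pi_uN).
\]
For $\alpha=0$ this gives $w_{uv}\sqrt N=\sqrt{r_u\pi_uN}\ge r_u/\sqrt2$. For $\alpha>0$ put $h=\alpha r_u/4$. The display says that $\alpha\pi_uN\ge e^{2h}-1$. Since $e^h-1\le he^h$, we get
\[
\alpha^2w_{uv}^2N\ =\ (\alpha r_u)(\alpha\pi_uN)\ \ge\ 4h(e^{2h}-1)\ \ge\ (e^h-1)^2 .
\]
Thus $\psi(w_{uv}\sqrt N)\ge h/\alpha=r_u/4$.
\end{proof}

\subsection{The worst-case bound}\label{sec:worst}

We use two facts about the trace norm. If $W$ is the block of $X\in\K$, then $W=U_1U_2^\top$, where $\|U_1\|_F^2$ and $\|U_2\|_F^2$ are the traces of the two diagonal blocks of $X$. Hence
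\begin{equation}\label{eq:trace}
\|W\|_\star\le\min\{\tau/2,\ \sqrt{2\beta\tau m}\}\qquad\text{for all }W\in\mW_{\beta,\tau}.
\end{equation}
In the other direction, \citet[Lemma 6]{HKS} prove that
\begin{equation}\label{eq:hks}
W\in[-1,1]^{m\times n}\text{ and }\|W\|_\star\le\tau/2\qquad\text{imply}\qquad W\in\mW_{\sqrt p,\tau}.
\end{equation}

The next lemma is the random playout method of \citet{CBS} and \citet{RSS}. We include a proof because we allow repeated entries and an adversary that sees the current prediction.

\begin{Lem}\label{lem:playout}
Suppose that there are at most $T$ rounds and that no entry is queried more than $K\le T$ times. There is an efficient algorithm such that, against any adversary choosing $g_t\in[-1,1]$, with probability at least $1-\delta$,
\[
\max_{W\in\mW_{\beta,\tau}}\sum_tg_t\,(\hy_t-W(e_t))=O(\Lambda\sqrt K).
\]
\end{Lem}
\begin{proof}
Let $h(A)=\max_{W\in\mW_{\beta,\tau}}\langle W,A\rangle$, let $1_e$ be the indicator matrix of $e$, and put $G_t=\sum_{s\le t}g_s1_{e_s}$. Let $\Xi_t$ be a random matrix with independent entries, where $\Xi_t(e)$ is a sum of $K-k$ independent uniform signs if $e$ was queried $k$ times in the first $t$ rounds. Define $\Phi_t=\E\,h(\Xi_t-G_t)$, the expectation being over $\Xi_t$ only.

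Once $e_t$ is known, so is the function $\varphi(g)=\E\,h(\Xi_t-G_{t-1}-g1_{e_t})$. It is convex and $1$-Lipschitz, and $\Phi_{t-1}=\frac12(\varphi(1)+\varphi(-1))$. Put $\bar y_t=\frac12(\varphi(-1)-\varphi(1))$. The convex function $g\bar y_t+\varphi(g)$ equals $\Phi_{t-1}$ at $g=\pm1$, so $g_t\bar y_t+\Phi_t\le\Phi_{t-1}$. Jensen's inequality gives $\Phi_t\ge h(-G_t)$. Hence the predictions $\bar y_t$ would make the left side of the lemma at most $\Phi_0$.

The number $\bar y_t$ is the mean of a random variable in $[-1,1]$ that can be sampled with two evaluations of $h$. We let $\hy_t$ be the average of $\lceil2T^2\ln(2T/\delta)\rceil$ fresh samples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hy_t-\bar y_t|\le1/T$ for all $t$. This adds at most $1$.

It remains to bound $\Phi_0$. First, $\Phi_0\le\sum_e\E|\Xi_0(e)|\le M\sqrt K$. Second, an $m\times n$ standard Gaussian matrix has expected spectral norm at most $\sqrt m+\sqrt n$ \citep{DS}. Writing each Gaussian as a sign times its modulus, Jensen's inequality gives $\E\|\Xi_0\|\le\sqrt{\pi K/2}\,(\sqrt m+\sqrt n)$. Together with \eqref{eq:trace}, these two bounds yield $\Phi_0=O(\Lambda\sqrt K)$.
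\end{proof}

\begin{Thm}\label{thm:worst}
There is an efficient algorithm whose regret over at most $T$ rounds is $O(R)$ with probability at least $1-\delta$.
\end{Thm}
\begin{proof}
The parameters are known, so we may use a different algorithm for each term of \eqref{eq:R}. Every algorithm has regret at most $2T$.

For the next two terms, run Algorithm~\ref{alg} with $c_0=\beta\mu$. Its regret is $O(\tau\mu+S)$ by Theorem~\ref{thm:pay}. By \eqref{eq:pay} we have $S\le\beta T/\mu$, and the choice $\mu=\sqrt{\beta T/\tau}$ gives $O(\sqrt{\beta\tau T})$. By \eqref{eq:trace} and \eqref{eq:hks}, we may first replace $\beta$ by $\min\{\beta,\sqrt p\}$, which gives $O(\sqrt{\tau\sqrt n\,T})$. By Lemma~\ref{lem:entry} we also have $S\le\sum_e\sqrt{2T_e}\le\sqrt{2MT}$, and the choice $\mu=\sqrt{MT}/\tau$ gives $O(\sqrt{MT})$. Since $\min\{\beta\tau,\tau\sqrt n,M\}=\min\{\beta\tau,\Lambda\}$, both terms are covered.

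For the last term let $\alpha>0$ and fix an integer $K\ge1$. Pass the first $K$ queries to each entry to the algorithm of Lemma~\ref{lem:playout}, with $g_t$ a subderivative of $\ell_t$ at $\hy_t$. (If $K>T$, run it with $T$ in place of $K$.) Treat all later queries as scalar rounds of Algorithm~\ref{alg}, with $b_e$ held at $0$. As before, add the curvature term to $Q_e$ in every round.

By strong convexity, the regret is at most the quantity in Lemma~\ref{lem:playout} plus $\sum_e\max Q_e$. By \eqref{eq:scalar},
\[
\max Q_e\ \le\ \sum_{K<k\le T_e}\frac1{2\alpha k}\ \le\ \frac1{2\alpha}\ln\Big(1+\frac{T_e}K\Big).
\]
Summing over the $M$ entries and using concavity of the logarithm,
\begin{equation}\label{eq:K}
\mathrm{Regret}\ \le\ O(\Lambda\sqrt K)+\frac M{2\alpha}\ln\Big(1+\frac T{MK}\Big).
\end{equation}

If $q>1$, take $K=\lceil(M/(\alpha\Lambda))^2\rceil$. The first term of \eqref{eq:K} is $O(M/\alpha)$, and $T/(MK)\le q^3$. So the regret is $O(\frac M\alpha\ln(1+q))$.

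If $q\le1$, the target has order $Mq/\alpha=(\Lambda^2T/\alpha)^{1/3}$. When $T\ge\alpha\Lambda$, take $K=\lceil(T/(\alpha\Lambda))^{2/3}\rceil$. Both $\Lambda\sqrt K$ and $T/(\alpha K)$ then have this order. When $T<\alpha\Lambda$, we have $T\le(\Lambda^2T/\alpha)^{1/3}$, and the bound $2T$ suffices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We work in phases with budgets $B=1,2,4,\dots$. A phase runs a fresh copy of Algorithm~\ref{alg} with
\[
\mu=B/\tau,\qquad c_0=B/(2p).
\]
The condition $c_0\le\beta\mu$ holds because $\tau\le2\beta p$. The phase ends after the first round in which its total payment $S$ reaches $B$. Payments are at most $1$, so $S\le2B$. By Theorem~\ref{thm:pay}, the regret of the phase is $O(LB)$. Since the budgets double, the total regret up to any time in that phase is also $O(LB)$.

At the end of a completed phase,
\[
\sum_va_v\ \le\ \frac1\mu\sum_vc_v\ =\ \frac{B/2+2S}\mu\ \le\ 5\tau .
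\]
The matrix $w$ of Lemma~\ref{lem:cert} satisfies \eqref{eq:box} with the weights $2a_v$. These are at most $2\beta$ and sum to at most $10\tau$, so $w/10$ is a box. The numbers of queries within the phase are at most those of the whole sequence, and therefore $\mB\ge B/200$. Since also $\mB\ge\frac12\ln2$, every phase that is reached has budget at most $400\mB$. This proves the deterministic bound $O(L\mB)$.

To obtain both bounds at once, follow these phases until one with $LB>R$ is due. At that point switch permanently to the algorithm of Theorem~\ref{thm:worst}. If there is no switch, the last budget satisfies $LB\le\min\{R,400L\mB\}$, and we are done. If there is a switch, the regret before it and the regret after it are both $O(R)$. Moreover $R<LB\le400L\mB$, where $B$ is the budget that was due. The running time is discussed in Section~\ref{sec:impl}. \qed

\section{Proofs for the Three Problems}

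The lower bounds for max-cut and gambling are proved in Section~\ref{sec:lower}. For the upper bounds we use the following estimate. Let $w$ be a box with side $V$ and weights $a$, and let $E$ be any set of entries. By Cauchy--Schwarz and \eqref{eq:box},
\begin{equation}\label{eq:cs}
\sum_{e\notin E}\psi\big(w_e\sqrt{T_e}\big)\ \le\ \sum_{e\notin E}w_e\sqrt{T_e}\ \le\ \sum_{v\in V}\Big(a_v\sum_{u\notin V:\,\{u,v\}\notin E}a_uT_{\{u,v\}}\Big)^{1/2}.
\end{equation}

\subsection{Corollaries~\ref{cor:cut} and~\ref{cor:gamble} (max-cut and gambling)}

Taking $E=\emptyset$ in \eqref{eq:cs} gives $\mB\le2\beta\sum_v\sqrt{d_v}$. A cut matrix $-xx^\top$ is the block of the outer product of $(x,-x)$ with itself. It therefore lies in $\mW_{1,2n}$, for which $L=4$.

The matrices of rankings are $(O(\log n),O(n\log n))$-decomposable \citep[Lemma 10]{HKS}. So they lie in $\mW_{\beta,2\beta p}$ with $\beta=O(\log n)$, for which $L=3$. A negative prediction can be reported as $0$, which only lowers the loss. Both upper bounds now follow from Theorem~\ref{thm:main}.

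\subsection{Corollaries~\ref{cor:cf} and~\ref{cor:cfseq} (collaborative filtering)}

By \eqref{eq:trace} and \eqref{eq:hks}, the class is exactly $\mW_{\sqrt p,2\tau}$. For $\sqrt n\le\tau\le m\sqrt n$ these parameters satisfy our standing assumptions, with $\tau\sqrt n\le\Lambda\le2\tau\sqrt n$ and $L=O(\log p)$.

Take $\alpha=\frac12$. The two middle terms of \eqref{eq:R} have order $\sqrt{\Lambda T}\ge\min\{T,(\Lambda^2T)^{1/3}\}$, so $R$ has the order stated in Corollary~\ref{cor:cf}. Theorem~\ref{thm:main} gives the upper bound. Theorem~\ref{thm:lower} gives the lower bound, because for $\alpha=\frac12$ the losses \eqref{eq:loss} in its proof are square losses minus a constant.

Next apply Cauchy--Schwarz to the sum over $v$ in \eqref{eq:cs}. The result is at most
\[
\Big(\sum_{v\in V}a_v\Big)^{1/2}\Big(d(E)\sum_{u\notin V}a_u\Big)^{1/2}\ \le\ \tau\sqrt{d(E)},
\]
since the weights sum to at most $2\tau$. An entry $e\in E$ contributes at most $\psi(\sqrt{T_e})$ to $\mB$. This proves Corollary~\ref{cor:cfseq}.

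\subsection{Theorem~\ref{thm:cut} (max-cut with curved losses)}

As in small-loss bounds for positive semidefinite losses \citep{WK}, we use that $1\pm X(i,j)$ is a nonnegative quadratic form of a correlation matrix $X$. Let $\mathcal C$ be the set of $n\times n$ positive semidefinite matrices with unit diagonal. On $\mathcal C$ define
\[
H(X)=\sum_{s=0}^{\lceil\log_2T\rceil}f_{2^{-s}}(X).
\]
Hadamard's inequality gives $0\le H\le n\sum_{s\ge0}2^{-s}\ln(1+2^s)\le3n$.

Put $g_t=\frac12(\ell_t(1)-\ell_t(-1))\in[-1,1]$. The function $\ell_t(y)-\alpha y^2/2$ lies below its chord, so
\begin{equation}\label{eq:chord}
\ell_t(\hy_t)-\ell_t(y)\ \le\ g_t(\hy_t-y)-\tfrac\alpha2(1-\hy_t^2)\qquad\text{for }y\in\{-1,1\}.
\end{equation}
Define $F_t(X)=\frac{64}\alpha H(X)+\sum_{s\le t}g_s(\hy_s+X(i_s,j_s))$. On the query $(i_t,j_t)=(i,j)$, the algorithm finds a maximizer $X$ of $F_{t-1}$ over $\mathcal C$ and predicts $\hy_t=-X(i,j)$.

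Let $X'\in\mathcal C$, $\gamma=|X'(i,j)-X(i,j)|$ and $\Delta=\Delta_H(X',X)$. Choose a unit vector $\xi$ with coordinates $\pm1/\sqrt2$ at $i$ and $j$ such that $\xi^\top X\xi=1-|\hy_t|$. Then $|\xi^\top(X'-X)\xi|=\gamma$. Let $\rho$ be the largest of $\xi^\top X\xi$, $\xi^\top X'\xi$ and $2^{-\lceil\log_2T\rceil}$. We have $\rho\le2$ and $\rho\le1-|\hy_t|+\gamma+1/T$. One of the scales of $H$ lies in $[\rho/2,\rho]$, so Lemma~\ref{lem:one} gives
\[
\gamma\ \le\ \sqrt{32\Delta\rho}\ \le\ \frac{32}\alpha\Delta+\frac\alpha4\big(1-|\hy_t|+\gamma+1/T\big).
\]
Since $\alpha/4\le1/2$ and $1-|\hy_t|\le1-\hy_t^2$, it follows that $\gamma\le\frac{64}\alpha\Delta+\frac\alpha2(1-\hy_t^2+1/T)$. By \eqref{eq:opt},
\[
\max F_t\ \le\ \max F_{t-1}+\tfrac\alpha2(1-\hy_t^2+1/T).
\]
Sum over $t$, evaluate $F_T$ at $xx^\top$, and apply \eqref{eq:chord}. The regret is at most $\max F_0+\alpha/2\le192n/\alpha+1$. The bound $O(\min\{T,\sqrt{nT}\})$ follows from Theorem~\ref{thm:main}.

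\section{Lower bounds}\label{sec:lower}

For curvature $\alpha$ we use the losses
\begin{equation}\label{eq:loss}
\ell_t(y)=\frac\alpha2y^2-\frac12\sigma_ty,\qquad\sigma_t\in\{-1,1\}.
\end{equation}
They are $\alpha$-strongly convex and $1$-Lipschitz. We also use Khintchine's inequality: a sum of $N$ independent uniform signs has expected modulus at least $\sqrt{N/2}$.

\subsection{Every sequence: proof of Theorem~\ref{thm:lower}(i)}

Fix a box that attains $\mB$. We draw the signs of different entries independently. The comparator may choose each $W(e)\in[-w_e,w_e]$ freely. It therefore suffices to force expected regret $\psi(w\sqrt N)/140$ on an entry with $w_e=w>0$ and $T_e=N\ge1$. For this entry, the signs of the other entries are just independent randomness. Put $z=\alpha w\sqrt N$.

Suppose that $z<7$. Draw the signs uniformly, so that the learner's expected loss is nonnegative. Let $w'=\min\{w,1/(4\alpha\sqrt N)\}\ge w/28$. The comparator $w'\,\mathrm{sign}(\sum_t\sigma_t)$ has expected loss at most
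\[
\frac\alpha2w'^2N-\frac{w'}2\sqrt{N/2}\ \le\ -\frac{w'\sqrt N}5\ \le\ -\frac{\psi(w\sqrt N)}{140}.
\]

Suppose that $z\ge7$. Draw $\theta$ from the density $\frac2w\cos^2(\pi\theta/w)$ on $[-w/2,w/2]$. Given $\theta$, draw independent signs with mean $2\alpha\theta$. The expected regret of a round against $\theta$ is then $\frac\alpha2\E(\hy-\theta)^2$.

The van Trees inequality \citep{GL} states that any estimator based on $j$ such observations has $\E(\hy-\theta)^2\ge1/(\mathcal I_0+j\,\E\,\mathcal I(\theta))$. Here $\mathcal I_0=4\pi^2/w^2\le40/w^2$ is the Fisher information of the prior, and $\mathcal I(\theta)=4\alpha^2/(1-4\alpha^2\theta^2)\le6\alpha^2$ is that of one sign. The expected regret is therefore at least
\[
\frac\alpha2\sum_{j=0}^{N-1}\frac1{40/w^2+6\alpha^2j}\ \ge\ \frac1{12\alpha}\ln\Big(1+\frac{3z^2}{20}\Big)\ \ge\ \frac{\psi(w\sqrt N)}{12}.
\]
This completes the proof. \qed

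\subsection{The worst sequence: proof of Theorem~\ref{thm:lower}(ii)}

We follow the block construction of \citet{HKS}, but let the size of the entries vary. Suppose that the real numbers $D$ and $\eps$ satisfy
\begin{equation}\label{eq:De}
1\le D\le\min\{M,T\},\qquad0<\eps\le1,\qquad D\eps^2\le\beta\tau,\qquad D\eps\le\tau\sqrt n .
\end{equation}
We claim that some sequence has $\mB\ge\frac D6\psi(\eps\sqrt{T/D})$.

Take a block with $r$ rows and $s$ columns, where $(r,s)=(\lfloor D/n\rfloor,n)$ if $D\ge n$, and $(r,s)=(1,\lfloor D\rfloor)$ otherwise. Then $D/2\le rs\le D$. Give its rows the weight $a=\min\{\beta,\tau/r\}$ and its columns the weight $a'=r\eps^2/a$. The matrix that equals $\eps$ on the block and $0$ elsewhere satisfies \eqref{eq:box}, with $V$ the columns.

The row weights sum to at most $\tau$. The column weights sum to $sa'\le D\eps^2/a$. If $a=\beta$, this is at most $\tau$. If $a<\beta$, then $r\ge2$ because $\beta\le\tau$. In that case $r\le D/n$, and so $sa'\le D^2\eps^2/(n\tau)\le\tau$. Finally, $a'\le\tau/n\le4\beta$ if $D\ge n$, and $a'=\eps^2/\beta\le\beta$ otherwise. Halving everything shows that $\eps/2$ on the block is a box. We query each entry of the block at least $\lfloor T/D\rfloor\ge T/(2D)$ times. This gives $\mB\ge\frac D2\psi(\eps\sqrt{T/(8D)})$, which proves the claim.

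We now choose $D$ and $\eps$. Since $\mB\ge\frac12\ln2$, we may assume that $R\ge1$.

If $\alpha R\le M$, take $D=\max\{\alpha R,\,R^2/T,\,1\}$ and $\eps=R/\sqrt{DT}\le1$. The definition of $R$ gives
\[
R\le T,\qquad R^2/T\le\min\{\beta\tau,\Lambda\},\qquad\alpha R^3\le\Lambda^2T .
\]
Since $1\le\Lambda\le M$, we get $D\le\min\{M,T\}$, $D\eps^2=R^2/T\le\beta\tau$, and
\[
D\eps=\max\Big\{\sqrt{\alpha R^3/T},\ R^2/T,\ R/\sqrt T\Big\}\ \le\ \Lambda\ \le\ \tau\sqrt n .
\]
So \eqref{eq:De} holds. As $\alpha R/D\le1$, the claim gives $\mB\ge\frac D6\psi(R/D)\ge\frac{\ln2}6R\ge R/9$.

If $\alpha R>M$, then $M\le T$ and $q>1$. Take $D=M$ and $\eps=\Lambda/M$. The definition of $\Lambda$ gives \eqref{eq:De}, and the claim gives
\[
\mB\ \ge\ \frac M{6\alpha}\ln(1+q^{3/2})\ \ge\ \frac R6 .
\]
This completes the proof. \qed

\subsection{Max-cut and gambling}

We begin with Corollaries~\ref{cor:cut} and~\ref{cor:gamble}. View the queries as a multigraph, and take a maximum cut of it. At least half of the queries at each vertex cross this cut. Let $U$ be a part of the cut with $\sum_{v\in U}\sqrt{d_v}\ge\frac12\sum_v\sqrt{d_v}$. Draw all labels independently and uniformly, so that the learner's expected loss is $T/2$.

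For max-cut, the comparator puts all vertices outside $U$ together. It places each $v\in U$ with them or opposite them, whichever agrees with the majority of the labels on the crossing queries at $v$. For gambling, it ranks the teams outside $U$ in the middle, and places each $v\in U$ above or below them by the same rule. Within each of the three groups it orders the teams by index.

In both cases the comparator is independent of the labels of the non-crossing queries, and has expected loss $\frac12$ on each of them. By Khintchine's inequality, the expected regret is at least $\sum_{v\in U}\frac12\sqrt{d_v/4}\ge\frac18\sum_v\sqrt{d_v}$.

For Theorem~\ref{thm:cut}, take $r=\min\{T,\lfloor n/2\rfloor\}$ disjoint pairs. Query each of them
\[
N=\max\big\{1,\ \lfloor\min\{T/r,\,1/(8\alpha^2)\}\rfloor\big\}
\]
times, using the losses \eqref{eq:loss} with uniform signs. Some cut agrees with the majority sign on every pair. The expected regret on one pair is at least $\frac12\E|\sum_t\sigma_t|-\alpha N/2$. This is at least $\sqrt N/6$, both when $N=1$ and when $N\le1/(8\alpha^2)$.

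In the remaining rounds, query the first pair with $\sigma_t$ equal to the comparator's value on it. That value minimizes \eqref{eq:loss} on $[-1,1]$, so these rounds cannot lower the regret. The total is at least $r\sqrt N/6=\Omega(\min\{T,\sqrt{nT},n/\alpha\})$.

\section{Implementation Details}\label{sec:impl}

We count arithmetic operations on real numbers, including square roots. The function $a$ is piecewise linear with two pieces. So the payment is a root of one of a constant number of equations of degree at most two. A scalar round maximizes a quadratic on an interval, which takes constant time.

A matrix round maximizes a concave function over $\K$. The nonzero scales of $H_c$ lie between $c_0$ and $4\max\{\beta\mu,c_0+S\}$, so there are logarithmically many. The ellipsoid method finds an $\eps$-optimal $X'\in\K$ in time polynomial in the size of the problem and in $\log(1/\eps)$.

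This accuracy is enough. If $X$ is an exact maximizer, then \eqref{eq:opt} gives $128\Delta_{H_c}(X',X)\le\eps$. By \eqref{eq:key}, $(X'(e)-X(e))^2\le2\beta\eps/\mu$. With $\eps=\mu/(2\beta t^4)$ in round $t$ of the game, the prediction is within $t^{-2}$ of $X(e)$. In the proof of Theorem~\ref{thm:pay}, this raises $\Phi$ by at most $t^{-2}$ more and affects no other step. The total cost is $O(1)$. The algorithm of Theorem~\ref{thm:cut} is treated in the same way, using $\gamma^2\le64\Delta$.

Finally, each evaluation of $h$ in Lemma~\ref{lem:playout} is a semidefinite program over $\K$. Solving these to accuracy $1/T$, and clipping the prediction to $[-1,1]$, adds $O(1)$ to the regret.

\section{Conclusions}

The regret of learning decomposable matrices is governed by the hardest box inside the class. In the worst case this holds up to a constant for every curvature, and it gives the rate $T^{1/3}$ for collaborative filtering under the square loss. On individual sequences it holds up to the factor $L=\log_2(16\beta p/\tau)$.

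Some such factor is necessary in a comparison with $\mB$. Take $m=n$, $\beta=1$, $\tau=2$ and $\alpha=0$, and query each diagonal entry $N\ge\log n$ times. Then $\mB\le\sqrt N$ by \eqref{eq:cs}. The class contains the matrices $\pm1_e$, so uniform signs force regret $\Omega(\sqrt{N\log n})$, and hence a factor of order $\sqrt L$. We do not know whether an efficient algorithm can come within a constant of the true value of every sequence when $\tau$ is much smaller than $\beta p$. For gambling, our results also leave in place the worst-case gap between the efficient bound $O(\log n\sqrt{nT})$ and the minimax rate $\Theta(\sqrt{nT\log n})$.

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2007)]{BHR}
P.~Bartlett, E.~Hazan, and A.~Rakhlin.
Adaptive online gradient descent. In \emph{NIPS}, 2007.

\bibitem[Buchbinder and Naor(2009)]{BN}
N.~Buchbinder and J.~Naor.
The design of competitive online algorithms via a primal--dual approach.
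\emph{Foundations and Trends in Theoretical Computer Science}, 3(2--3), 2009.

\bibitem[Cesa-Bianchi and Shamir(2011)]{CBS}
N.~Cesa-Bianchi and O.~Shamir.
Efficient online learning via randomized rounding. In \emph{NIPS}, 2011.

\bibitem[Christiano(2014)]{Chr}
P.~Christiano.
Online local learning via semidefinite programming. In \emph{STOC}, 2014. arXiv:1403.5287.

\bibitem[Davidson and Szarek(2001)]{DS}
K.~Davidson and S.~Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

\bibitem[Donoho et~al.(1990)]{DLM}
D.~Donoho, R.~Liu, and B.~MacGibbon.
Minimax risk over hyperrectangles, and implications.
\emph{Annals of Statistics}, 18(3), 1990.

\bibitem[Duchi et~al.(2011)]{DHS}
J.~Duchi, E.~Hazan, and Y.~Singer.
Adaptive subgradient methods for online learning and stochastic optimization.
\emph{Journal of Machine Learning Research}, 12, 2011.

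\bibitem[Foster et~al.(2017)]{ZigZag}
D.~Foster, A.~Rakhlin, and K.~Sridharan.
ZigZag: A new approach to adaptive online learning. In \emph{COLT}, 2017. arXiv:1704.04010.

\bibitem[Foster et~al.(2018)]{Burk}
D.~Foster, A.~Rakhlin, and K.~Sridharan.
Online learning: Sufficient statistics and the Burkholder method. In \emph{COLT}, 2018. arXiv:1803.07617.

\bibitem[Gill and Levit(1995)]{GL}
R.~Gill and B.~Levit.
Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound.
\emph{Bernoulli}, 1, 1995.

\bibitem[Hazan et~al.(2012)]{HKS}
E.~Hazan, S.~Kale, and S.~Shalev-Shwartz.
Near-optimal algorithms for online matrix prediction. In \emph{COLT}, 2012.
Numbering follows arXiv:1204.0136.

\bibitem[Klopp(2014)]{Klopp}
O.~Klopp.
Noisy low-rank matrix completion with general sampling distribution.
\emph{Bernoulli}, 20(1), 2014.

\bibitem[Koltchinskii et~al.(2011)]{KLT}
V.~Koltchinskii, K.~Lounici, and A.~Tsybakov.
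Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion.
\emph{Annals of Statistics}, 39(5), 2011.

\bibitem[Moridomi et~al.(2017)]{MHT}
K.~Moridomi, K.~Hatano, and E.~Takimoto.
Online linear optimization with the log-determinant regularizer. arXiv:1710.10002, 2017.

\bibitem[Rakhlin et~al.(2012)]{RSS}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Relax and randomize: From value to algorithms. In \emph{NIPS}, 2012.

\bibitem[Rakhlin and Sridharan(2014)]{RS}
A.~Rakhlin and K.~Sridharan.
Online non-parametric regression. In \emph{COLT}, 2014.

\bibitem[Warmuth and Kuzmin(2006)]{WK}
M.~Warmuth and D.~Kuzmin.
Online variance minimization. In \emph{COLT}, 2006.

\end{thebibliography}

\end{document}
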